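# Reputation-based Incentive Protocols with Secret Audits: A Hierarchy of Efficiency Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*—Crowdsourcing websites discipline users by isolating them and by planting test tasks among the real ones. Both measures waste resources, and so does the misbehavior that remains. We determine how fast this waste can vanish as a user's discount factor $\delta$ tends to 1. The model has one long-lived user, an arbitrary finite transaction, and a website that commits to any rule for messages, secret audits and isolation. The prescribed behavior gives the user a positive payoff and includes reporting what he observes. We prove that, for all payoffs outside finitely many hyperplanes, the least attainable waste is eventually zero, is bounded away from zero, or equals $(1-\delta)^\gamma$ up to a logarithmic factor. The exponent $\gamma$ is $1$, $1/3$, or a term of the sequence $1/2,\ 3/8,\ 11/32,\ 43/128,\dots$, and all of these occur. It is computed by an alternating sequence of linear programs, which records how far the user can probe for audits, and how far the website can audit, without being noticed. Free-riding by a worker has exponent $1/2$. False-reporting by a requester has exponent $1/3$ when inspecting a submission is costly and the only audit is a planted low-effort submission.

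## I. Introduction

On a crowdsourcing website, neither side of a transaction can easily be held to account. A worker who is paid in advance may put in no effort, which is called *free-riding*. A requester who pays afterwards may reject good work, which is called *false-reporting*. The website sees only noisy evidence, and its main sanction is to isolate a user for some time.

Zhang and van der Schaar [1] proposed to meet this dilemma with a flat price and a reputation scheme. They analyzed a family of threshold protocols against free-riding, and suggested that the design extends directly to false-reporting. Their work raises a question that no single family of protocols can settle. For a given kind of misbehavior, how close to efficiency can *any* protocol come, and what makes one kind harder to deter than another?

Whether efficiency can be approached at all is well understood. Review strategies [2] and the folk theorem [3] handle deviations that change the distribution of the observed signals, and [4] reaches the social optimum with rating protocols for service exchange. Rahman [7] showed that a monitor with private observations can be kept honest by occasional secret tests, and characterized when this is possible. Li [8] proved a folk theorem for actions that need such tests.

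Less is known about the speed of convergence. Hörner and Takahashi [5] obtained the rate $(1-\delta)^{1/2}$ for strictly individually rational payoffs under public monitoring with the usual rank conditions. Sugaya and Wolitzky [6] showed that private strategies and private monitoring cannot essentially improve on this rate under full support. These results do not give the rate when detection requires tests. Tests are widely used in crowdsourcing, in the form of gold questions [9], and users can work to recognize them [10]. The website and the user are then each trying to detect the other.

In this paper we solve this two-sided detection problem for one long-lived user. We attach to every finite transaction a *depth* $k\in\{0,1,\dots,\infty\}$. Apart from three simple cases and from ties in the payoffs, the least attainable waste is $(1-\delta)^{\gamma_k}$ up to a logarithmic factor, where

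$$\gamma_k=\frac13+\frac{1}{6\cdot 4^{k}},\qquad \gamma_\infty=\frac13. \tag{1}$$

The closest analogue is the classification of partial-monitoring games in online learning [11], where the regret over $n$ rounds is $0$ or, up to logarithmic factors, of order $n^{1/2}$, $n^{2/3}$ or $n$. With an opponent who can sense the learner's experiments and responds to incentives, we find infinitely many rates between the two middle ones.

Several ingredients are borrowed. Reviews come from [2], secret tests and their analysis by linear duality from [7], and inverse-probability estimates from online learning. That a small perturbation can hide in noise is the square-root law of covert communication [12]. Selecting a test at a random scale adapts an idea of Levin, described in [13]. The exponent $1/2$ for plain free-riding is known, and the upper bound with exponent $1/3$ is the familiar balance between sampling cost and estimation error. Our contributions are the following.

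(1) We classify all finite transactions without payoff ties, with no assumption on the supports of the signals. To our knowledge the classification and the exponents strictly between $1/3$ and $1/2$ are new.

(2) We prove the lower bounds against all protocols, including those with hidden reputations, unlimited memory, adaptive audits and free communication.

(3) We construct protocols that match these bounds up to logarithmic factors under every best response of the user.

(4) We show that every depth occurs, and that free-riding and false-reporting with costly inspection can lie at opposite ends of the hierarchy.

Section II describes the model. Section III states the classification and designs the protocols. Section IV gives the lower bounds, Section V works out examples, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Setup

We follow one user, who may be a worker or a requester, over periods $t=0,1,\dots$. He meets a fresh partner in each period, and we treat the partners' behavior as a fixed part of the transaction. Prices are also fixed, as in [1]. The website commits to its protocol in advance.

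### B. Stage Game

In a transaction, the website chooses an *environment* $e\in E$ and the user simultaneously chooses a *plan* $a\in A$. The environment $e^*$ is a real task, and the other environments are *audits*. A plan is a complete rule for the transaction. It may specify an effort level, whether to inspect a submission, and what to report.

A pair $(y,s)\in Y\times S$ is then drawn from a distribution that depends only on $(e,a)$. The user sees only the *observation* $y$, and the website sees only the *signal* $s$. We write $q_{e,a}$ and $p_{e,a}$ for the distributions of $y$ and $s$. The sets $E,A,Y,S$ are finite.

Each plan includes a report $r_a(y)\in Y$, which is a component of $s$. The website prescribes a plan $a^*$, and this plan reports truthfully: $r_{a^*}(y)=y$. Misreports are separate plans. If a compliant user observes nothing, the report is a constant.

The user's expected payoff is $u(e,a)$, and whatever he learns about it is included in $y$. We assume $u^*=u(e^*,a^*)>0$. The *gain* of a plan is $g(a)=u(e^*,a)-u^*$, and the plan is *profitable* if $g(a)>0$.

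### C. Protocols

At the start of each period, the website and the user may exchange finitely many messages. The website then either isolates the user, who receives $0$, or lets a transaction take place. A *protocol* specifies the website's messages, isolation decisions and environments as arbitrary randomized functions of its history. The social norms of [1] are special cases.

### D. Utilities

The user maximizes the expected sum of his payoffs, discounted by $\delta$. His effective horizon is $N=\lceil 1/(1-\delta)\rceil$.

**Definition 1 {Sustainable Protocol}.** A protocol together with a strategy of the user is *sustainable* if the strategy is optimal against the protocol.

A period is *wasted* if the user is isolated, the environment is an audit, or his plan is not $a^*$. Let $\omega_t$ indicate this event. The *waste* from date $t$ on is

$$L_t=(1-\delta)\sum_{t'\ge t}\delta^{t'-t}\,\mathbb E\,\omega_{t'} . \tag{2}$$

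If $a^*$ on a real task yields strictly more welfare than every other outcome of a period, the welfare loss lies between two constant multiples of the waste. Our bounds hold at every date $t$. They therefore also bound the long-run fraction of wasted periods, which corresponds to the stationary criterion of [1].

## III. Optimal Design of Protocols with Secret Audits

### A. Defining the depth of a transaction

We first set aside evidence that is conclusive.

**Definition 2 {Conclusive Evidence}.** A plan $a$ is *provable at* $e$ if $p_{e,a}(s)>0=p_{e,a^*}(s)$ for some $s$. It is *provable* if this holds for some $e$. Let $A_0$ be the set of unprovable plans. An environment $e$ is *recognizable* if $q_{e,a}(y)>0=q_{e^*,a}(y)$ for some $a\in A_0$ and some $y$. Let $\bar E$ be the set of unrecognizable environments.

A *deviation* is a nonzero vector $\xi\ge0$ indexed by $A_0\setminus\{a^*\}$. Its gain is $g(\xi)=\sum_a\xi_a g(a)$, and it is profitable if $g(\xi)>0$. An *audit mix* is a nonzero vector $\iota\ge0$ indexed by $\bar E\setminus\{e^*\}$.

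**Definition 3 {Invisibility}.** A deviation $\xi$ is *invisible in* $F\subseteq E$, and an audit mix $\iota$ is *invisible to* $B\subseteq A_0$, if respectively

$$\sum_a\xi_a\,(p_{e,a}-p_{e,a^*})=0\quad(e\in F),\qquad \sum_e\iota_e\,(q_{e,a}-q_{e^*,a})=0\quad(a\in B). \tag{3}$$

Let $\mathcal A(F)$ consist of $a^*$ and all plans in the support of some deviation invisible in $F$. Let $\mathcal E(B)$ consist of $e^*$ and all environments in the support of some audit mix invisible to $B$. Starting from $A_0$, define

$$E_j=\mathcal E(A_j),\qquad A_{j+1}=\mathcal A(E_j). \tag{4}$$

Both maps reverse inclusion, so $A_0\supseteq A_1\supseteq\cdots$ and $E_0\subseteq E_1\subseteq\cdots$. The sequences stabilize within $|E|$ rounds at sets $A_\infty$ and $E_\infty$. Membership in each set is decided by a linear program.

**Definition 4 {Depth}.** The *depth* $k$ is the least $j$ such that no profitable deviation is invisible in $E_j$. If there is no such $j$, then $k=\infty$.

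### B. The classification

Every transaction falls into exactly one row of Table 1.

Table 1. The least attainable waste

| Case | Condition | Lower bound | Upper bound |
|---|---|---|---|
| 1 | Every profitable plan is provable at $e^*$ | $0$ | $0$ |
| 2 | Every profitable plan is provable, but not all at $e^*$ | $c/N$ | $C/N$ |
| 3 | Some profitable plan is unprovable, and $k<\infty$ | $cN^{-\gamma_k}/\ln N$ | $CN^{-\gamma_k}\ln N$ |
| 4 | $k=\infty$, and no profitable deviation is invisible in $E$ | $cN^{-1/3}/\ln N$ | $CN^{-1/3}$ |
| 5 | Some profitable deviation is invisible in $E$ | $c$ | $1$ |

A *tie* means the following: in Cases 1 and 2, a plan $a\ne a^*$ with zero gain; in Case 3, a deviation with zero gain that is invisible in $E_k$; in Case 4, one that is invisible in $E$.

Ties are exceptional. For each $F$, the deviations of total weight 1 that are invisible in $F$ form a polytope that does not depend on payoffs. A tie in Case 3 or 4 forces a vertex of such a polytope to have zero gain. So for fixed signal distributions, the payoffs with a tie lie in finitely many hyperplanes.

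**Theorem 1 (Classification).** Fix a transaction as in Section II. There are constants $c,C>0$ and $\delta_0<1$ such that the following hold for all $\delta\ge\delta_0$.

(1) Under every sustainable protocol, $L_t$ is at least the lower bound in Table 1 at every date $t$.

(2) If there is no tie, there is a protocol against which optimal strategies exist and all of them keep $L_t$ below or at the upper bound in Table 1 at every date $t$.

*Proof*: Statement (2) follows from Propositions 1–3, and is trivial in Case 5. Statement (1) is Propositions 4 and 5. ∎

The exponents can be understood as follows. Over $N$ periods, a side that samples at rate $x$ can estimate a frequency to within about $(Nx)^{-1/2}$. The user can therefore use every unprovable plan at rate $N^{-1/2}$ without being noticed. These plans serve as probes, and they reveal the use of environments outside $E_0$ once its rate exceeds $N^{-1/4}$.

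Audits at rate $N^{-1/4}$ detect only deviations above $N^{-3/8}$, so the plans in $A_1$ can be used at that rate. This sharper probing limits the environments outside $E_1$ to rate $N^{-5/16}$, which frees the plans in $A_2$ up to rate $N^{-11/32}$. In general,

$$4\gamma_j=1+\gamma_{j-1}. \tag{5}$$

The escalation continues as long as a profitable deviation remains invisible. Its limit is $N^{-1/3}$, the rate at which the website can afford to audit openly.

### C. The design of near-optimal protocols

Both sides measure each other with scores obtained from linear duality.

**Lemma 1.** Let $e^*\in F\subseteq E$ and $a^*\in B\subseteq A_0$. For functions $\psi$ on $F\times S$ and $\varphi$ on $B\times Y$, write

$$M(a)=\sum_{e\in F}\sum_s\psi(e,s)\,p_{e,a}(s),\qquad m(e)=\sum_{a\in B}\sum_y\varphi(a,y)\,q_{e,a}(y).$$

(1) Some $\psi$ has $M=0$ on $\mathcal A(F)$ and $M\ge1$ on $A_0\setminus\mathcal A(F)$. If $\mathcal A(F)\ne\{a^*\}$, some deviation invisible in $F$ has support $\mathcal A(F)\setminus\{a^*\}$.

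(2) Some $\varphi$ has $m=0$ on $\mathcal E(B)$ and $m\ge1$ on $\bar E\setminus\mathcal E(B)$. If $\mathcal E(B)\ne\{e^*\}$, some audit mix invisible to $B$ has support $\mathcal E(B)\setminus\{e^*\}$.

(3) If every deviation invisible in $F$ has negative gain, there are $\kappa>0$ and $\psi$ with $M(a^*)=0$ and $M(a)\ge g(a)+\kappa$ on $A_0\setminus\{a^*\}$.

*Proof*: See Appendix A. ∎

A *review* consists of $T$ transactions without messages, followed by a verdict of pass or fail. Its environments are drawn independently of the user's behavior. Given $\kappa>0$ and the plans $a_t$ used in a review, let

$$G=\frac1T\sum_{t}\big(g(a_t)+\kappa\,\mathbf 1\{a_t\ne a^*\}\big). \tag{6}$$

**Proposition 1.** Suppose there are constants $\kappa,C_0>0$, numbers $\varepsilon_T\to0$, and for all large $T$ a review of length $T$, such that:

(R1) the expected fraction of audits is at most $C_0\varepsilon_T$;

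(R2) a user who always plays $a^*$ fails with probability at most $C_0\varepsilon_T$;

(R3) every strategy satisfies $\mathbb E\,G\le C_0(\Pr(\text{fail})+\varepsilon_T)$.

Let $T=\lfloor\chi N\rfloor$ for a small enough constant $\chi>0$. Repeat the review independently, and isolate the user for $N$ periods after each failure. Then, for large $N$, optimal strategies exist and all of them have $L_t\le C\varepsilon_T$ at every $t$.

*Proof*: See Appendix B. ∎

We now design the review for Case 3 without a tie. For $j<k$, take $\psi_j,M_j$ from Lemma 1(1) with $F=E_j$. Take $\psi_k,M_k,\kappa$ from Lemma 1(3) with $F=E_k$. For $j\le k$, take an audit mix $\iota^j$ of total weight 1 from Lemma 1(2) with $B=A_j$, and put $\iota^j=0$ if $E_j=\{e^*\}$. With constants $C_1,C_2$ to be chosen, set

$$\ell=\ln T,\qquad \Lambda=C_1\ell,\qquad d_j=T^{-\gamma_j},\qquad \varepsilon=\Lambda d_k .$$

Let $\mathcal K$ be the set of powers of two $K=1,2,4,\dots$ with $K\varepsilon\le1/(4k+4)$. A *test* is a pair $i=(j,K)$ with $0\le j\le k$ and $K\in\mathcal K$. Its probability, threshold and audit rate are

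$$\pi_i=K\varepsilon,\qquad \tau_i=K\Lambda d_j,\qquad \beta_i=\frac{C_2\,\ell}{T\tau_i^2}. \tag{7}$$

The review runs as follows.

(1) The website secretly selects test $i$ with probability $\pi_i$. With the remaining probability, which is at least $1/2$, it selects no test, denoted $i=0$.

(2) Independently in each period, with probability $\varepsilon$ it makes a *spot check*, drawing the environment uniformly from $E$. Otherwise, under test $i=(j,K)$ it uses each audit $e$ with probability $\beta_i\iota^j_e$ and $e^*$ with the remaining probability. Under $i=0$ it uses $e^*$. Let $\mu_i$ be the resulting distribution of the environment.

(3) The user fails if some signal is impossible under $a^*$ in the environment used. Under test $i=(j,K)$ he also fails if

$$\hat Z=\frac1T\sum_{t:\,e_t\in E_j}\frac{\psi_j(e_t,s_t)}{\mu_i(e_t)}>\frac{\tau_i}{2}. \tag{8}$$

**Proposition 2.** In Case 3 without a tie, there are $C_1,C_2$ for which this review satisfies (R1)–(R3) with $\varepsilon_T=C_1T^{-\gamma_k}\ln T$.

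*Proof*: See Appendix B. ∎

Test $k$ looks for profitable deviations. Each test $j<k$ looks for the probes that would reveal test $j+1$. Test 0 is invisible to all unprovable plans, so the chain has a secure base. The scale $K$ is random because a deviation $K$ times larger must be caught $K$ times more often, but needs $K^2$ times fewer audits.

The remaining cases need only spot checks.

**Proposition 3.** Suppose there is no tie. In Case 4, some review satisfies (R1)–(R3) with $\varepsilon_T=T^{-1/3}$. In Cases 1 and 2, for large $N$, some protocol makes compliance the unique optimal behavior, with $L_t=0$ and $L_t\le C/N$ respectively.

*Proof*: See Appendix B. ∎

## IV. Limits on All Protocols

We now show that no protocol does substantially better. Ties are allowed in this section.

**Proposition 4.** In Cases 3 and 4, for large $N$, every sustainable protocol has $L_t\ge cN^{-\gamma_k}/\ln N$ at every $t$.

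*Proof*: See Appendix C. ∎

The difficulty is that a protocol may audit heavily on rare occasions at little expected cost. A user who deviates blindly would be caught on those occasions. Our deviating user instead probes at all the rates $N^{-\gamma_j}$ at once, estimates how often each kind of audit has occurred, and stops when an estimate becomes large. If the waste is small, he seldom has to stop. Until he stops, the website collects too little evidence to treat him differently from a compliant user.

**Proposition 5.** For large $N$, every sustainable protocol has $L_t\ge c/N$ in Case 2 and $L_t\ge c$ in Case 5, at every $t$.

*Proof*: See Appendix C. ∎

## V. Illustrative Results

### A. Free-riding and false-reporting

Let $0<\alpha<1/2$. In the *free-riding* transaction of [1], there are no audits and the worker observes nothing. He is paid in advance, and the prescribed high effort costs him a positive amount less than his pay. The website's signal indicates his effort correctly with probability $1-\alpha$.

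In the *false-reporting* transaction, the user is a requester. A real submission has high effort, and the only audit is a planted submission with low effort. By paying an inspection cost $c_r>0$, the requester obtains an impression, good or bad, that is correct with probability $1-\alpha$. The signal is his report, good or bad, and he pays the price if and only if he reports good. He may inspect and report any function of his impression, or report either value without inspecting. The prescribed plan is to inspect and report truthfully, and we assume it gives him a positive payoff.

**Corollary 1.** Up to a logarithmic factor, the least waste is $(1-\delta)^{1/2}$ for free-riding and $(1-\delta)^{1/3}$ for false-reporting.

*Proof*: In both transactions every plan is unprovable. For free-riding, low effort is profitable and is visible in $E_0=\{e^*\}$. Hence $k=0$ and there is no tie.

For false-reporting, the audit changes the distribution of impressions under $a^*$, so $E_j=\{e^*\}$ for all $j$. Reporting good with probability $1-\alpha$ without inspecting is invisible in $\{e^*\}$ and gains $c_r$. Hence $k=\infty$.

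Now let a deviation of total weight 1 report good with probabilities $x$ and $x'$ when the impression would be good and bad. Invisibility in $E$ requires $(1-\alpha)x+\alpha x'=1-\alpha$ and $\alpha x+(1-\alpha)x'=\alpha$. This gives $(x,x')=(1,0)$, which only $a^*$ achieves. No deviation is invisible in $E$, so we are in Case 4 without a tie. ∎

Thus the two problems of [1] need not be equally hard. Up to logarithmic factors, waste $\epsilon$ requires a horizon of $\epsilon^{-2}$ for the worker and $\epsilon^{-3}$ for the requester, however small the inspection cost is.

### B. Transactions of every depth

**Corollary 2.** For every finite $k$, there is a transaction in Case 3 without a tie whose depth is $k$.

*Proof*: Take environments $e_0=e^*,e_1,\dots,e_k$ and plans $a^*,b_0,\dots,b_k$. In every environment, $a^*$ pays 2, $b_k$ pays 3, and the other plans pay 1.

The website sees a bit that equals 1 with probability $2/3$ at the pairs $(e_j,b_j)$, and with probability $1/2$ otherwise. Under $a^*$ and $b_k$ the user observes nothing. Under $b_j$ with $j<k$ he sees an independent bit, which equals 1 with probability $2/3$ in $e_{j+1}$ and $1/2$ elsewhere. All plans file the same constant report.

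No evidence is conclusive, and

$$\mathcal A(F)=\{a^*\}\cup\{b_j:e_j\notin F\},\qquad \mathcal E(B)=\{e_0\}\cup\{e_{j+1}:j<k,\ b_j\notin B\}.$$

By induction, $E_j=\{e_0,\dots,e_j\}$ for $j\le k$. The profitable plan $b_k$ is invisible in $E_j$ for $j<k$, and no deviation is invisible in $E_k$. ∎

The case $k=1$ has a simple reading. Cheating shows only on gold questions, and a compliant worker cannot tell these from real tasks. A costly search gives him a noisy hint of whether a task is gold, and leaves a noisy trace in the website's log. The exponent is then $3/8$.

Cases 1, 2 and 5 occur as well. Take a single profitable plan whose signal is, respectively, conclusive on real tasks, conclusive only on an audit, or always distributed as under $a^*$.

## VI. Conclusion

We classified finite transactions without payoff ties by the least waste that a committed website can achieve against one patient user. The rate depends on how many rounds of mutual concealment a profitable deviation survives, and each round moves the exponent three quarters of the remaining way to $1/3$. Our bounds leave logarithmic gaps, and their constants depend on the transaction. Ties, and the joint design of protocols for several long-lived users whose behavior affects each other's signals, remain open.

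## Appendix A. Tools

Throughout the appendices, $c$ and $C$ denote positive constants that depend only on the transaction and may change from line to line. Statements are for large $N$ or $T$. We use $1/8\le\delta^N\le1/2$, which holds for $\delta\ge1/2$.

*Proof of Lemma 1.* Let $v_1,\dots,v_n$ be vectors. Let $I$ be the union of the supports of all $x\ge0$ with $\sum_i x_iv_i=0$. Adding solutions gives one with support $I$.

For $i\notin I$, the vector $-v_i$ is not in the cone generated by $v_1,\dots,v_n$. By Farkas' lemma, some linear functional is nonnegative on all these vectors and positive on $v_i$. Adding and scaling these functionals gives one that is nonnegative on all the vectors and at least 1 outside $I$. It vanishes on $I$, as we see by applying it to the solution with support $I$.

For (1), use $v_a=(p_{e,a}-p_{e,a^*})_{e\in F}$ for $a\in A_0\setminus\{a^*\}$. The functional defines $\psi$, and we add a constant to $\psi(e^*,\cdot)$ to make $M(a^*)=0$. Statement (2) is symmetric.

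For (3), the convex hull of the points $(v_a,g(a))$ is compact and disjoint from the ray $\{0\}\times[0,\infty)$. Separation gives $\psi$ and $z\ge0$ with $\langle\psi,v_a\rangle>z\,g(a)$ for all $a$. These finitely many inequalities are strict, so we may take $z>0$. Divide by $z$ and normalize as before. ∎

**Lemma 2 (Freedman [14]).** Let $S_t$ be a martingale with $S_0=0$ and increments at most $R$ in absolute value. Let $V_t$ be the sum of its first $t$ conditional variances. Then, for $x,v>0$,

$$\Pr(\exists t:\ |S_t|\ge x,\ V_t\le v)\le2\exp\!\Big(-\frac{x^2}{2v+2Rx}\Big).$$

**Lemma 3.** Let $P$ and $Q$ be laws of a sequential experiment that use the same conditional distributions except at finitely many specified draws from finite sets. At the $t$-th such draw, suppose that each conditional probability under $Q$ is between $1-\rho_t$ and $1+\rho_t$ times that under $P$, where $\rho_t$ is determined by the preceding history. Let $\ell=\ln n\ge1$. If $X\in[0,1]$ vanishes whenever $\sum_t\rho_t^2>1/\ell$, then

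$$\mathbb E_QX\le8\,(\mathbb E_PX+n^{-2}).$$

*Proof*: Let $R_t$ be the likelihood ratio of draw $t$, and let $R=\prod_tR_t$. Under $P$, each $R_t$ has conditional mean 1. For $z>0$ we have $R_t^z\le\exp(z(R_t-1))$, so Hoeffding's lemma bounds the conditional mean of $R_t^z$ by $\exp(z^2\rho_t^2/2)$.

Hence $\mathbb E_P[R^z\exp(-z^2\sum_t\rho_t^2/2)]\le1$. With $z=2\ell$ this gives $\mathbb E_P[R^zX]\le n^2$. Since $R\le\exp(2)+R^z\exp(2-2z)$,

$$\mathbb E_QX=\mathbb E_P[RX]\le\exp(2)\,(\mathbb E_PX+n^2\cdot n^{-4}).\qquad∎$$

## Appendix B. Proofs of the Upper Bounds

### Proof of Proposition 1

Write $\varepsilon=\varepsilon_T$. Let $W$ be the user's optimal value at the start of a review. Suppose a strategy for one review has expected discounted payoff $R$ and failure probability $f$. Followed by optimal play, it is worth

$$R+\delta^TW-f\,\Pi,\qquad \Pi=\delta^T(1-\delta^N)W.$$

A review is a finite decision problem, so optimal strategies exist. Each of them maximizes this expression at almost every start of a review.

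By (R1) and (R2), permanent compliance is worth $(u^*+o(1))N$. Hence $u^*N/32\le\Pi\le CN$.

Let $(R,f)$ belong to a maximizer and $(R_c,f_c)$ to compliance. Let $D$ be the maximizer's expected fraction of periods with $a_t\ne a^*$. Choose $\chi\le1$ so that $2\chi\max_a|g(a)|\le\kappa/2$ and $C_0\chi\le u^*/64$.

Within a review the discount weights lie in $[1-2\chi,1]$. So the discounted value of $g(a_t)$ is at most $g(a_t)+(\kappa/2)\mathbf 1\{a_t\neq a^*\}$. Optimality, (R1) and (R3) now give

$$(f-f_c)\Pi\le R-R_c\le T\big(\mathbb E\,G-\tfrac\kappa2D+C\varepsilon\big)\le T\big(C_0f-\tfrac\kappa2D+C\varepsilon\big).$$

Since $C_0T\le\Pi/2$ and $f_c\le C_0\varepsilon$, we obtain $f+D\le C\varepsilon$.

Given the past, a review and the isolation following it therefore waste at most $CN\varepsilon$ periods in expectation. These periods lie within $2N$ of the start of the review, and starts are at least $T$ apart. Thus

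$$L_t\le(1-\delta)\,CN\varepsilon\Big(\frac{2N}{T}+1+\frac1{1-\delta^T}\Big)\le C\varepsilon.\qquad∎$$

### Proof of Proposition 2

Fix a strategy for the review. Write $\Pr_i$ and $\mathbb E_i$ for probability and expectation given the selection $i$. Sums over $i$ run over tests. Define

$$Z_j=\frac1T\sum_tM_j(a_t),\qquad n_j=\#\{t:a_t\notin A_j\}.$$

*Step 1: each test is accurate.* Since $d_j\ge T^{-1/2}$, we have $K^2\beta_i\le C_2\ell/\Lambda^2\to0$. So the review is well defined. As $|\mathcal K|\le C\ell$, we also have

$$\sum_i\pi_iK\beta_i\le C\varepsilon, \tag{9}$$

which gives (R1).

Under test $i=(j,K)$, we have $\mu_i(e)\ge c\beta_i$ on $E_j$. Given the past and $a_t$, the contribution of period $t$ to $T\hat Z$ has mean $M_j(a_t)$. Its absolute value and variance are at most $C/\beta_i$. Since $\tau_i\le1$, Lemma 2 gives

$$\Pr\nolimits_i\big(|\hat Z-Z_j|\ge\tau_i/4\big)\le2\exp(-cT\tau_i^2\beta_i)\le2T^{-2} \tag{10}$$

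once $C_2$ is large enough. A compliant user has $Z_j=0$ and produces no impossible signal. This gives (R2).

*Step 2: each test is hidden from a user who probes little.* For $i=(j,K)$, let $H_i$ be the event that $n_0<K$ and, if $j\ge1$, also $n_j<KT\Lambda d_{j-1}$.

The user's *view* is the sequence of his plans and observations. Stop it just after he chooses a plan that makes $H_i$ false, before the corresponding observation. We claim that every function $X\in[0,1]$ of the stopped view satisfies

$$\mathbb E_iX\le8\,\mathbb E_0X+\eta_i,\qquad \mathbb E_0X\le8\,\mathbb E_iX+\eta_i,\qquad \eta_i=8(K\beta_i+T^{-2}). \tag{11}$$

Under plan $a$, the distributions of the observation given $i$ and given $0$ differ by $(1-\varepsilon)\beta_i\sum_e\iota^j_e(q_{e,a}-q_{e^*,a})$. There are three possibilities.

- If $a\in A_j$, the difference is zero.
- If $a\in A_0\setminus A_j$, the difference is supported on the support of $q_{e^*,a}$, because $E_j\subseteq\bar E$. The likelihood ratios in both directions then lie in $1\pm C\beta_i$.
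- If $a\notin A_0$, the total variation distance is at most $\beta_i$.

Modify $\Pr_i$ by drawing the observations of the third kind as under $\Pr_0$. This changes the law of the stopped view by at most $K\beta_i$ in total variation. For $j=0$ the modified law equals the law under $\Pr_0$. For $j\ge1$, Lemma 3 applies in both directions. Indeed, (5) gives $Td_j^4=d_{j-1}$, so

$$\sum_t\rho_t^2\le C\beta_i^2\,KT\Lambda d_{j-1}=\frac{C\,C_2^2\,\ell^2}{(K\Lambda)^3}\le\frac1\ell$$

once $C_1$ is large enough. This proves (11). By (9), $\sum_i\pi_i\eta_i\le C\varepsilon$.

*Step 3: the level of a view.* Define

$$R_0=n_0,\qquad R_j=\frac{n_j}{T\Lambda d_{j-1}}\quad(1\le j\le k),\qquad R_{k+1}=\frac{G}{\varepsilon}.$$

Let $K^*$ be the largest $K\in\mathcal K$ with $\max_jR_j\ge K$, or $0$ if there is none. If $K^*>0$, let $j^*$ be the least index with $R_{j^*}\ge K^*$. Note that $\varepsilon K^*\le1$.

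If $K^*<\max\mathcal K$, then $G\le\varepsilon+2\varepsilon K^*$. Otherwise $\varepsilon K^*\ge1/(8k+8)$, while $G\le C$. In both cases

$$G\le\varepsilon+C\varepsilon K^*. \tag{12}$$

For $i=(j,K)$, the complement $H_i^c$ implies $K^*\ge K$. Applying (11) to $X=\varepsilon K^*\mathbf 1_{H_i}+\mathbf 1_{H_i^c}$ gives

$$\mathbb E_i[\varepsilon K^*]\le8\,\mathbb E_0[\varepsilon K^*]+8\Pr\nolimits_0(K^*\ge K)+\eta_i .$$

The elements of $\mathcal K$ up to $K^*$ sum to at most $2K^*$. Hence $\sum_i\pi_i\Pr_0(K^*\ge K)\le2(k+1)\,\mathbb E_0[\varepsilon K^*]$. Averaging over the selection,

$$\mathbb E[\varepsilon K^*]\le C\,\mathbb E_0[\varepsilon K^*]+C\varepsilon. \tag{13}$$

*Step 4: a high level leads to failure.* For $i=(j,K)$, let $B_i=\{K^*=K,\ j^*=j+1\}$. Then

$$\mathbb E_0[\varepsilon K^*]\le\mathbb E_0\min\{\varepsilon n_0,1\}+\sum_i\pi_i\Pr\nolimits_0(B_i). \tag{14}$$

Consider the first term. Because of the spot checks, each use of a provable plan produces an impossible signal with conditional probability at least $c\varepsilon$. Let $n'$ count these uses up to and including the first impossible signal, or all of them if there is none. Then $c\varepsilon\,\mathbb E_0n'\le\Pr_0(\text{fail})$. Also $\min\{\varepsilon n_0,1\}\le\varepsilon n'+\mathbf 1\{\text{fail}\}$. The first term is therefore at most $C\Pr_0(\text{fail})\le2C\Pr(\text{fail})$.

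Consider the second term. By the minimality of $j^*$, we have $B_i\subseteq H_i$, so (11) applies to $\mathbf 1_{B_i}$. The properties of $M_j$ give

$$Z_j\ge\frac{n_{j+1}-Cn_0}{T}\quad(j<k),\qquad Z_k\ge G-\frac{Cn_0}{T}.$$

On $B_i$ we have $R_{j+1}\ge K$ and $n_0<K$. Hence $Z_j\ge\tau_i-CK/T\ge3\tau_i/4$. By (8) and (10), $\Pr_i(B_i)\le\Pr_i(\text{fail})+2T^{-2}$. Using (11),

$$\sum_i\pi_i\Pr\nolimits_0(B_i)\le8\Pr(\text{fail})+C\varepsilon .$$

Together with (12)–(14), this proves (R3). ∎

### Proof of Proposition 3

*Case 4.* Take $\psi,M,\kappa$ from Lemma 1(3) with $F=E$. Add a large constant to $\psi(e,s)$ wherever $p_{e,a^*}(s)=0$. This leaves $M$ unchanged on $A_0$ and makes $M(a)\ge g(a)+\kappa$ for every $a\ne a^*$.

In each period, make a spot check with probability $\varepsilon=T^{-1/3}$ and use $e^*$ otherwise. This gives (R1). Let $\mu$ be the distribution of the environment, and put

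$$\hat Z=\frac1T\sum_t\frac{\psi(e_t,s_t)}{\mu(e_t)},\qquad Z=\frac1T\sum_tM(a_t),\qquad \bar M=\max\{1,\max_aM(a)\}.$$

The user fails with probability $\min\{1,\max\{0,\hat Z\}/\bar M\}$, which is a 1-Lipschitz function of $\hat Z$. The difference $\hat Z-Z$ is an average of martingale differences, so $\mathbb E(\hat Z-Z)^2\le C/(\varepsilon T)=C\varepsilon^2$. Compliance has $Z=0$, which gives (R2). Since $G\le Z\le\bar M$, we have $\Pr(\text{fail})\ge\mathbb E\,G/\bar M-C\varepsilon$, which gives (R3).

*Cases 1 and 2.* Make a spot check with probability $\eta$ in each transaction, where $\eta=0$ in Case 1 and $\eta=C_3/N$ in Case 2. Isolate the user for $N$ periods after any signal that is impossible under $a^*$.

A compliant user is never isolated, so $L_t\le\eta$, and isolation would cost him at least $cN$. Playing $a$ once changes his current payoff by at most $g(a)+C\eta$. This is negative if $g(a)<0$. A profitable plan is caught with probability at least $c$ in Case 1 and at least $c\eta$ in Case 2. For large $C_3$, every one-shot deviation is therefore strictly worse than compliance. ∎

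## Appendix C. Proofs of the Lower Bounds

Fix a protocol, an optimal strategy $\sigma$ and a date. Relabel that date as 0, and write $L$ for the waste from then on.

All our alternative strategies have the following form. The user runs $\sigma$ as a subroutine and forwards its messages. In certain periods, none before date 0, he is *armed*. A *substitution period* is one in which he is armed, is not isolated, and $\sigma$ calls for $a^*$.

In a substitution period he draws his plan $a$ from a fixed distribution $\nu$. He then tells $\sigma$ that $a^*$ was played and that the observation was $r_a(y)$, the report he has just filed. In all other periods he follows $\sigma$ and gives it the true observation.

The *simulated play* consists of the website's history and the subroutine's history. We compute $\omega_t$ in the simulated play and put $\Omega=(1-\delta)\sum_{t\ge0}\delta^t\omega_t\in[0,1]$. Let $Q$ be the law of the whole process, and suppose $g(\nu)=\sum_a\nu(a)g(a)>0$.

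Under $\sigma$, the expected payoff in period $t$ is at most $u^*+C\,\mathbb E\,\omega_t$. Under the alternative it is at least $u^*+g(\nu)\,Q(\text{armed at }t)-C\,\mathbb E_Q\omega_t$. Since $\sigma$ is optimal,

$$g(\nu)\,(1-\delta)\sum_{t\ge0}\delta^t\,Q(\text{armed at }t)\le C\,(L+\mathbb E_Q\Omega). \tag{15}$$

We also use the following fact.

(★) If the signal in each substitution period has conditional law $p_{e,a^*}$, where $e$ is the environment, then the simulated play has the law of the original play.

This holds because, under $a^*$, the observation equals the report contained in the signal.

### Proof of Proposition 5

In Case 5, let $\nu$ be a profitable deviation of total weight 1 that is invisible in $E$, and stay armed forever. By (★), $\mathbb E_Q\Omega=L$. So (15) gives $L\ge c$.

In Case 2, let $\nu$ be concentrated on a profitable plan $a$ that is not provable at $e^*$. Then $p_{e^*,a}\le Cp_{e^*,a^*}$. Some $t<N$ has $\mathbb E\,\omega_t\le8L$. Be armed in that period only.

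Period $t$ is an audit with probability at most $8L$. Outside that event, the law of the simulated play is at most $C$ times the original law. Hence $\mathbb E_Q\Omega\le CL$, and (15) gives $L\ge c/N$. ∎

### Proof of Proposition 4

Let $\ell=\ln N$, $d_j=N^{-\gamma_j}$ and $\lambda=c_0/\ell$, where $c_0>0$ is a small constant chosen in Step 3. Since $d_k\le N^{-1/3}$, we may assume $L\le N^{-1/3}/\ell$.

*Step 1: the mixture of plans.* Let $J=\{0,\dots,k\}$ if $k$ is finite, and $J=\{0,\infty\}$ otherwise. For each $j\in J$, choose a deviation $\xi^j$ with support $A_j\setminus\{a^*\}$. We require it to be invisible in $E_{j-1}$ if $1\le j<\infty$, and in $E_\infty$ if $j=\infty$. This is possible by Lemma 1(1).

By the case assumption and the definition of depth, some profitable deviation meets the invisibility requirement for $j=k$. Adding a large multiple of it to $\xi^k$, we may assume $g(\xi^k)>0$. Put

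$$\nu(a)=\lambda\sum_{j\in J}d_j\,\xi^j_a\qquad(a\in A_0\setminus\{a^*\}),$$

and give the remaining probability to $a^*$. Then $\nu(a^*)\ge1/2$ and $\nu(a)\ge c\lambda d_j$ on $A_j$. Since $d_j=o(d_k)$ for $j<k$, we also have $g(\nu)\ge c\lambda d_k$.

*Step 2: the stopping rule.* For $j\in J$, take $\varphi_j,m_j$ from Lemma 1(2) with $B=A_j$. Thus $m_j=0$ on $E_j$ and $m_j\ge1$ on $\bar E\setminus E_j$.

We use one more index, "rec". Let $\varphi_{\rm rec}(a,y)$ be a large constant times $\mathbf 1\{q_{e^*,a}(y)=0\}$, for $a\in A_0$. Then $m_{\rm rec}=0$ on $\bar E$ and $m_{\rm rec}\ge1$ outside $\bar E$. Extend all these functions $\varphi$ by zero to the other plans.

For each index $j\in J\cup\{\rm rec\}$, define running sums over the substitution periods so far:

$$S_j=\sum\frac{\varphi_j(a_t,y_t)}{\nu(a_t)},\qquad \bar S_j=\sum m_j(e_t).$$

The user can compute $S_j$. He draws $a_t$ independently of $e_t$, so $S_j-\bar S_j$ is a martingale under $Q$. Set

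$$h_j=C_4\sqrt{\frac{N\ell}{\lambda d_j}}\quad(j\in J),\qquad h_{\rm rec}=N^{2/3}.$$

He is armed from period 0 through period $N-1$, except that he disarms permanently as soon as some $S_j$ exceeds $2h_j$.

For $j\in J$, the increments and conditional variances of the martingale are at most $C/(\lambda d_j)$. For "rec" they are at most $C/(\lambda d_0)$, and they vanish in unrecognizable environments. Let $\mathcal G$ be the event that:

- $|S_j-\bar S_j|\le h_j$ at all times, for every $j\in J$;
- $|S_{\rm rec}-\bar S_{\rm rec}|\le h_{\rm rec}$ as long as at most $3h_{\rm rec}+1$ substitution periods have had a recognizable environment.

In Lemma 2, the exponent is at least $cC_4^2\ell$ in absolute value for $j\in J$, and at least $c\lambda N^{1/6}$ for "rec". For large $C_4$, independent of $c_0$, we get $Q(\mathcal G^c)\le CN^{-2}$.

On $\mathcal G$, at most $3h_{\rm rec}+1$ substitution periods have a recognizable environment, because the user disarms once their number exceeds $3h_{\rm rec}$.

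Now let $j\in J$. On $\mathcal G$ we have $\bar S_j\le3h_j$ before each substitution period. Recognizable environments contribute at least $-CN^{2/3}$ to $\bar S_j$, and $N^{2/3}=o(h_j)$. So at most $4h_j$ substitution periods have an environment in $\bar E\setminus E_j$.

*Step 3: the website learns little.* In a substitution period with environment $e$, the signal has law

$$p_{e,a^*}+\lambda\sum_{j\in J}d_j\sum_a\xi^j_a\,(p_{e,a}-p_{e,a^*}). \tag{16}$$

View the period as drawing $s$ first, and then $(a,y)$ given $(e,s)$. Let $P$ be the law obtained by drawing $s$ from $p_{e,a^*}$ instead, with all other conditional distributions unchanged. By (★), $\mathbb E_P\Omega=L$.

All plans in (16) are unprovable. Lemma 3 therefore applies with $\rho_t=C\lambda d_j$, where $j$ is the largest index for which $\xi^j$ is visible in $e_t$. We take $\rho_t=0$ if there is no such index or no substitution. On $\mathcal G$, we bound $\sum_t\rho_t^2$ by grouping the substitution periods.

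- Periods with a recognizable environment contribute at most $C\lambda^2d_k^2N^{2/3}\le C\lambda^2$.
- Periods with $j=0$ contribute at most $C\lambda^2d_0^2N=C\lambda^2$.
- The other periods with $1\le j<\infty$ have $e_t\in\bar E\setminus E_{j-1}$. They contribute at most $C\lambda^2d_j^2h_{j-1}\le C\lambda^{3/2}\ell^{1/2}$, because $Nd_j^4=d_{j-1}$.
- The other periods with $j=\infty$ have $e_t\in\bar E\setminus E_\infty$. They contribute at most $C\lambda^2d_\infty^2h_\infty\le C\lambda^{3/2}\ell^{1/2}$, because $Nd_\infty^4=d_\infty$.

For small $c_0$ the total is at most $1/\ell$. Applying Lemma 3 to $X=\Omega\,\mathbf 1_{\mathcal G}$ gives

$$\mathbb E_Q\Omega\le8L+CN^{-2}. \tag{17}$$

*Step 4: the user seldom stops early.* Suppose that $\mathcal G$ holds and he disarms early. Then $\bar S_j>h_j\ge N^{2/3}$ for some index $j$. Since $m_j(e^*)=0$ and $|m_j|\le C$, at least $cN^{2/3}$ of the first $N$ periods are audits. Hence $\Omega\ge cN^{-1/3}$.

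By Markov's inequality, (17) and $L\le N^{-1/3}/\ell$, he disarms early with probability at most

$$CN^{-2}+CN^{1/3}\,\mathbb E_Q\Omega\le\tfrac12 .$$

The left side of (15) is thus at least $g(\nu)(1-\delta^N)/2\ge c\lambda d_k$. Combining (15) and (17) gives $c\lambda d_k\le C(L+N^{-2})$, and so $L\ge cN^{-\gamma_k}/\ln N$. ∎
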